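# An optimal approximation for diversity over clustered data with comparable budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the intra-cluster dispersion problem of Zhang and Gionis, we are given overlapping clusters in a metric space, each with a budget. We must choose disjoint subsets of the clusters so that the total distance within the subsets is as large as possible. The known approximation factor is 6, and its analysis requires that no cluster runs out of elements. The problem contains two different obstacles, each of which costs a factor of 2: finding a diverse subset of one cluster, and dividing shared elements among clusters. We show that these losses do not compound. When the budgets are equal, or within any constant factor of each other, we give a deterministic polynomial-time $(2+\varepsilon)$-approximation for every metric, any number of clusters and any pattern of overlap. No smaller constant is possible unless P = NP. For arbitrary budgets we obtain the same factor when clusters cannot run out of elements, even with a monotone submodular quality function and a partition constraint.

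## 1 Introduction

Max-sum *dispersion* asks for a given number of points in a metric space whose sum of pairwise distances is maximum. Greedy algorithms approximate it within a factor of 2 [4, 13], and a better factor would refute the planted clique hypothesis [5]. The same factor holds for *diversification*, where a monotone submodular quality function is added to the objective [5].

Zhang and Gionis [17] introduced a clustered version of both problems. Several communities draw on overlapping sets of objects, each community should receive its own diverse selection, and no object may be used twice. They showed that the single-cluster algorithms lose their guarantees, and obtained a factor of 6 by greedily adding pairs. To our knowledge no better factor has been published, and the best possible factor has remained unknown.

There is reason to expect it to exceed 2. A good subset may be hidden inside a much larger cluster, as a planted clique is, and this costs a factor of 2. Moreover, dispersion grows quadratically with the size of a selection, so we must decide which clusters to fill and which to starve. This decision costs a factor of 2 even when all distances are equal.

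We prove that, for comparable budgets, only one factor of 2 needs to be paid. The reason is that the two obstacles concern different parts of a fractional solution. Where a cluster holds a noticeable fraction of each element, its problem is dense and can be solved almost exactly. Where it holds a tiny fraction of each element, it can acquire or release its entire holding while affecting the other clusters only to first order. We turn this observation into a local search whose potential counts a distance twice when both of its endpoints are held in tiny amounts.

Our contributions are the following.

- For every fixed bound on the ratio between budgets, we give a deterministic polynomial-time $(2+\varepsilon)$-approximation for intra-cluster dispersion in arbitrary metrics (Theorem 4.1).
- We observe that a theorem of Cardinal and Dumeunier [6] rules out every factor below 2, already for equal budgets (Proposition 3.1). Hence the approximation threshold is exactly 2.
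- We give a $(2+\varepsilon)$-approximation with submodular quality and a partition constraint when the budgets are bounded, or when they are arbitrary and clusters cannot run out of elements (Theorem 5.1).

We do not settle the case in which the budgets have unbounded ratio and clusters can also run out. Our polynomials have large degree, and we make no claim of practical efficiency.

Section 2 reviews earlier work and Section 3 defines the problems. Sections 4 and 5 treat dispersion and diversification, respectively, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

## 2 Related work

Ravi et al. [16] gave a constant-factor approximation for metric dispersion. The factor 2 is due to Hassin et al. [13]; see also Birnbaum and Goldman [4]. Hassin et al. also select several disjoint subsets of equal size, in the case where every element is available to every subset. Gollapudi and Sharma [12] added a modular quality function. Borodin et al. [5] and Abbassi et al. [1] obtained the factor 2 under a matroid constraint, with one dispersion term for the whole selection.

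For a single dispersion term, Cevallos et al. [7] give approximation schemes for distances of negative type, even under matroid intersection. Abboud et al. [2] give a quasi-polynomial scheme for all metrics under a cardinality constraint. Proposition 3.1 shows that overlapping clusters make the problem harder in both settings.

Our problem is also a welfare maximization problem with complementary items. Without budgets, the rounding of Abraham et al. [3] gives a factor of 2. With budgets, the result of Feige et al. [8] gives a factor of 3 if an exact demand oracle is available. Here such an oracle would have to solve the dispersion problem itself.

We borrow several techniques. Local search on an auxiliary potential is known as non-oblivious local search; see Filmus and Ward [10]. Lemma 4.3 uses an energy argument of the kind behind weak regularity [11]. It weights points by their distances in order to make a metric instance dense, following Fernandez de la Vega and Kenyon [9]. Section 5 cuts alternating paths into short pieces, as in [7, 15], and uses an averaging inequality from [5].

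## 3 Notation and problem definition

The input consists of a set $U$ of $n$ elements, a metric $d$ on $U$, clusters $C_1,\dots,C_m\subseteq U$, and positive integer budgets $b_1,\dots,b_m\le n$. We write $b_{\min}$ and $b_{\max}$ for the extreme budgets. A *feasible solution* $S$ consists of disjoint sets $S_j\subseteq C_j$ with $|S_j|\le b_j$. We also write $S$ for their union.

We identify sets with their indicator vectors. For $x,y\in\mathbb R^U$ let
$$d(x,y)=\sum_{u,u'}x_u\,y_{u'}\,d(u,u'),\qquad d(x)=d(x,x).$$
The *intra-cluster dispersion* problem (ICD) is to maximize $D(S)=\sum_j d(S_j)$.

In the problem ICDQ we maximize $F(S)=Q(S)+\lambda D(S)$, where $\lambda\ge0$ and $Q$ is a nonnegative monotone submodular function given by a value oracle. In ICDQ we also allow a *partition constraint*: $S$ may contain at most one element from each part of a given partition of $U$. In both problems, $O=(O_1,\dots,O_m)$ denotes an optimal solution and OPT its value.

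We write $|x|$ for the sum of the coordinates of a nonnegative vector, $x\cdot y$ for the inner product, $xy$ for the coordinatewise product, and $x|_R$ for the restriction of $x$ to $R$. For $y\ge0$ let
$$\operatorname{med}(y)=\min_{c\in U}d(c,y).$$
This function is concave and piecewise linear. For $x,y\ge 0$, the triangle inequality and the definition give
$$d(y)\le 2|y|\operatorname{med}(y),\qquad d(x,y)\ge |x|\operatorname{med}(y).\tag{3.1}$$

**Complexity.** The lower bound follows from a known result.

**Proposition 3.1.** *It is NP-hard to approximate ICD within any constant factor below 2, even if all budgets are equal and all distances between distinct elements are 1.*

*Proof.* Given sets that cover $U$, consider assigning each element to a set containing it so as to maximize $\sum_j c_j^2$, where $c_j$ elements are assigned to set $j$. Cardinal and Dumeunier [6, Theorem 3 with $p=1$] prove that approximating this problem within a factor below 2 is NP-hard.

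Take the sets as clusters, with budgets $n$ and unit distances. Every solution extends to an assignment of all elements without loss, and then $\sum_jc_j^2=D(S)+n$. An approximation for ICD therefore gives the same factor for their problem. ∎

The metric in this proof is Euclidean.

## 4 Maximizing dispersion

We first note a limitation of the greedy algorithm of [17], whose analysis takes every cluster to reach its budget. Consider $n/2$ clusters, all equal to $U$, with budgets $n$ and unit distances. All pairs tie, so the algorithm may give one pair to each cluster and exhaust $U$. Its value is then $n$, while $\mathrm{OPT}=n(n-1)$. In general, an algorithm must be able to give one cluster many elements at the expense of others.

**Proposed method.** Suppose that $b_{\max}\le\rho\, b_{\min}$ for a constant $\rho$. Fix $\varepsilon\le 1/100$ such that $T=1/\varepsilon$ is an integer, and put
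$$\theta=\frac{\varepsilon^3}{4},\qquad \eta=\frac{\varepsilon^3}{8\rho},\qquad \eta_0=\eta\,(\varepsilon/2)^{1/\varepsilon},\qquad s_j=(1+\varepsilon)b_j .$$
The constants hidden in $O(\varepsilon)$ are absolute. Bounded budgets are handled in Section 5, so we describe the method for $b_{\min}\ge\varepsilon^{-3}$.

A *state* is a tuple $x=(x_1,\dots,x_m)$ of nonnegative vectors such that $x_j$ is supported on $C_j$, $\sum_jx_j\le \mathbf 1$, and $|x_j|\le s_j$. Its value is $D(x)=\sum_jd(x_j)$.

**Lemma 4.1.** *From a state $x$ we can compute, in deterministic polynomial time, a feasible solution of value at least $(1-7\varepsilon)D(x)$.*

An element $u$ is *thin* for cluster $j$ if $x_{ju}\le\eta$. Write $x_j=w_j+z_j$, where $w_j$ is the restriction of $x_j$ to its thin elements. Cluster $j$ is *heavy* if $|x_j|\ge(1-\varepsilon)b_j$, and *light* otherwise. Define
$$\psi(t)=t\max\{0,\,1-(t/\eta)^\varepsilon\},\qquad g(f)=1-\frac{\max\{0,f-1\}^2}{\varepsilon}.$$
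Let $\hat x_j=\psi(x_j)$, applied coordinatewise. Our potential is
$$\Phi(x)=\sum_j g\big(|x_j|/b_j\big)\,\varphi(x_j),\qquad \varphi(x_j)=d(x_j)+d(\hat x_j).$$
The term $d(\hat x_j)$ counts pairs of very thin elements a second time. The factor $g$ turns the budget into a smooth penalty.

**Steps.** A *step* specifies, for each $j$, vectors $\xi_j,y_j$ and a number $\sigma_j$. It rescales $x_j$ to $v_j=x_j(\mathbf 1+\xi_j)$ and then forms $x'_j=v_j+y_j$. The step is *admissible* if the following hold.

1. We have $-\mathbf 1\le\xi_j\le\varepsilon\mathbf 1$, each $y_j\ge0$ is supported on $C_j$, and $\sum_jx'_j\le\mathbf 1$.
2. For heavy $j$, we have $|\sigma_j|\le\varepsilon^2$ and $|x'_j|\le|x_j|+\sigma_jb_j$.
3. For light $j$, we have $\sigma_j=0$ and $|x'_j|\le b_j$.

To perform the step, we replace $x$ by $x'$ and scale each $x'_j$ of size above $s_j$ down to size $s_j$.

Let $\kappa_j=-g'(|x_j|/b_j)\in[0,2]$, and let $\xi_j^+,\xi_j^-$ be the positive and negative parts of $\xi_j$. Put
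$$G_j=2d(x_j,x_j\xi_j)+2d(\hat x_j,\hat x_j\xi_j)-\varphi(x_j)\big(\kappa_j\sigma_j+\varepsilon|\sigma_j|\big)-18\varepsilon\, d\big(x_j,x_j(\xi_j^++\xi_j^-)\big).$$
For a fixed state, $G_j$ is concave and piecewise linear in $(\xi_j,\sigma_j)$.

**Lemma 4.2.** *Consider an admissible step, and let $H_j$ be any set on which $x'_j\le\eta_0$. The step increases $\Phi$ by at least $\sum_j\big(G_j+(1-4\varepsilon)\Gamma_j\big)$, where*
$$\Gamma_j=2d(\hat x_j\xi_j^-)+2d(v_j,y_j)+d(y_j)+d(y_j|_{H_j}).$$

We use two kinds of steps. A *small step* is an admissible step with $\xi_j\ge-\varepsilon\mathbf 1$ for all $j$. By Lemma 4.2 it increases $\Phi$ by at least its *score*
$$\sum_j\big(G_j+(1-5\varepsilon)\,2d(x_j,y_j)\big).\tag{4.1}$$
A small step of maximum score can be found by linear programming.

A *jump* is specified by the following data, together with $\sigma$:

- an index $k\in\{0,1,\dots,m\}$, where we set $w_0=\hat x_0=0$;
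- a vector $a\in\{0,\theta,2\theta,\dots,1\}^m$ whose support $J$ has at most $T\rho/\theta$ members;
- vectors $q_j\ge0$ supported on $C_j$, for $j\in J$, with $\sum_{j\in J}q_j\le\mathbf 1$.

Put $y_j=a_jq_j$ for $j\in J$, put $y_j=0$ otherwise, and let $Y=\sum_jy_j$. The jump has
$$\mathbf 1+\xi_j=(\mathbf 1+w_k)(\mathbf 1-Y),$$
except that $\xi_k=-1$ on the thin elements of $k$. In words, cluster $k$ releases its thin holding to the other holders, and then the clusters in $J$ take their new elements proportionally from everyone. Condition 1 holds automatically, because $\eta\le\varepsilon$ and
$$\sum_jx_j'\le(\mathbf 1-w_k)(\mathbf 1+w_k)(\mathbf 1-Y)+Y\le\mathbf 1.$$

The next lemma finds good jumps. Let $M_j=d(x_j+O_j)$. Since $(x+O)/2$ is a state, Lemma 4.1 gives
$$\sum_jM_j\le 5\,\mathrm{OPT}.\tag{4.2}$$

**Lemma 4.3.** *Let $J$ have constant size. Let $K\subseteq\prod_{j\in J}[0,1]^{C_j}$ be a polytope, given by linear inequalities that may use auxiliary variables. In polynomial time, and without knowing $O$, we can compute a list of points of $K$ with the following property. If $(O_j)_{j\in J}\in K$, then some listed point $q$ satisfies, for every $j\in J$,*
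$$d(q_j)+d(q_j|_{H_j})\ge d(O_j)-\varepsilon M_j,\qquad\text{where } H_j=\{u:2x_{ju}+q_{ju}\le\eta_0\}.$$

We apply it to the following polytopes. Given $k$, $a$ and numbers $\mu_j\ge0$ for $j\in J$, define
$$Z(q,\sigma)=\sum_jG_j+(1-4\varepsilon)\sum_{j\in J}2a_j\mu_j|v_j|.$$
Let $K(k,a,\mu,\tau)$ consist of those $q$ for which some $\sigma$ gives an admissible jump with $Z(q,\sigma)\ge\tau$ and $\operatorname{med}(q_j)\ge\mu_j$ for all $j\in J$. Since $\xi$ is affine in $q$, this polytope has a description of polynomial size.

Let $\Delta$ be the largest distance within a cluster, and let $d_{\min}$ be the smallest positive distance. We may assume $\Delta>0$, and we have $\Delta\le\mathrm{OPT}$. Put $\gamma=\varepsilon\theta\Delta/(2m)$. Each $\mu_j$ ranges over $0$ and the powers of $1+\varepsilon$ in $[d_{\min}/2,\,n\Delta]$. Then $|Z|=O(n^2\Delta)$, and $\tau$ ranges over the multiples of $\gamma$ in this range.

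---

**Algorithm 1.** Fractional local search.

1. Set $x\gets0$.
2. Compute a small step of maximum score.
3. For every $(k,a,\mu,\tau)$, apply Lemma 4.3 to $K(k,a,\mu,\tau)$ and form the jumps given by the listed points.
4. If one of these steps increases $\Phi$ by more than $\gamma$, perform it and go to line 2.
5. Round $x$ by Lemma 4.1.

---

As $0\le\Phi\le2n^2\Delta$, there are polynomially many iterations. We evaluate $\psi$ to polynomially many bits, and round the state down to that precision after each step. Both $\Phi$ and $G_j$ are Lipschitz in the rounded quantities, with constant $\mathrm{poly}(n,m)\Delta$. The resulting errors are negligible compared with $\gamma$, and we suppress them.

**Theorem 4.1.** *For all fixed $\rho\ge1$ and $\varepsilon>0$, ICD with $b_{\max}\le\rho\,b_{\min}$ has a deterministic polynomial-time $(2+\varepsilon)$-approximation.*

*Proof.* It suffices to obtain the factor $2+O(\varepsilon)$. If $b_{\min}<\varepsilon^{-3}$, all budgets are bounded by a constant and Theorem 5.1 applies. Otherwise let $x$ be the final state of Algorithm 1.

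Let $\mu_j$ be the largest permitted value not exceeding $\operatorname{med}(O_j)$. By (3.1),
$$2\mu_j|O_j|\ge(1-\varepsilon)d(O_j).\tag{4.3}$$
A *reference jump* is an admissible jump with $q_j=O_j$ for all $j\in J$. Define its score as
$$Z(O,\sigma)+(1-4\varepsilon)\Big(2d(\hat x_k)+\sum_ja_j^2\big(d(O_j)-\varepsilon M_j\big)\Big).\tag{4.4}$$

Every reference jump has score at most $2\gamma$. To see this, round $Z(O,\sigma)$ down to a multiple $\tau$ of $\gamma$. Then $K(k,a,\mu,\tau)$ contains $(O_j)_{j\in J}$. Take the point $q$ promised by Lemma 4.3. Its jump satisfies $x'_j\le\eta_0$ on $H_j$, and $d(v_j,y_j)\ge a_j\mu_j|v_j|$ by (3.1). By Lemma 4.2 this jump increases $\Phi$ by at least the score (4.4) minus $\gamma$. The algorithm rejected it, which proves the claim. Every small step also has score at most $2\gamma$.

We will construct a weighted family of reference jumps and one small step. Its total weight will be at most $2m/\theta$, and its weighted score will be at least
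$$\mathrm{OPT}-2D(x)-O(\varepsilon)\,\mathrm{OPT}.\tag{4.5}$$
The weighted score is also at most $4\gamma m/\theta=2\varepsilon\Delta$. Hence $D(x)\ge(1/2-O(\varepsilon))\mathrm{OPT}$, and Lemma 4.1 finishes the proof.

**Cascades.** When a cluster takes its optimal elements, the heavy clusters that lose them should refill from their own optimal sets. Define an $m\times m$ matrix $P$ and a vector $e$ by
$$P_{ji}=\frac{z_j\cdot O_i}{s_j},\quad e_j=\frac{|w_j|}{s_j}\quad(j\text{ heavy}),\qquad P_{ji}=0,\quad e_j=1\quad(j\text{ light}).$$
The sets $O_i$ are disjoint, so $e+P\mathbf 1\le\mathbf 1$. By telescoping,
$$\sum_{t\ge0}P^te\le\mathbf 1.\tag{4.6}$$

A *cascade* has a root $i$, a depth $L\in\{1,\dots,T\}$, and an amount $\alpha\in[0,e_i]$ that is a multiple of $\theta$. Let $a^0$ equal $\alpha$ in coordinate $i$ and zero elsewhere. Let $a^{t+1}$ be $Pa^t$ with each coordinate rounded down to a multiple of $\theta$. Put
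$$a=\sum_{t<L}a^t,\qquad Y=\sum_ja_jO_j.$$

By (4.6), $a\le\mathbf 1$. For every $i'$ we have $\sum_js_jP_{ji'}\le|O_{i'}|\le s_{i'}$, so $\sum_js_ja^t_j$ does not increase with $t$. Therefore
$$|Y|\le\sum_js_ja_j\le Ts_i,$$
and $a$ has at most $T\rho/\theta$ nonzero entries. For every heavy $j$,
$$z_j\cdot Y=s_j(Pa)_j=s_j\big(a_j-a_j^0+a_j^L+r_j\big),\qquad 0\le r_j\le T\theta,\tag{4.7}$$
where $r_j$ is the sum of the rounding remainders. We also have
$$w_j\cdot Y\le\eta|Y|\le\varepsilon^2s_j/8.\tag{4.8}$$

**The jumps.** For every depth $L$ we include the following jumps, each with $q_j=O_j$ and with $a$ given by a cascade of depth $L$.

- *Release.* For each cluster $i$, use root $i$ and $k=i$. If $i$ is heavy, let $\alpha$ be $e_i$ rounded down to a multiple of $\theta$. If $i$ is light, let $\alpha=0$. The weight is $1/T$.
- *Fill.* For each light cluster $i$, use root $i$ and $k=0$. Let $\alpha$ be the largest multiple of $\theta$ in $(0,1]$ for which $|x'_i|\le b_i$. The value $\theta$ qualifies, so $\alpha$ exists. The weight is $1/(T\alpha)$.

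We check admissibility. The root of a fill jump meets condition 3 by construction. Every other light cluster has $a_j=0$, so its new size is at most $(1+\eta)(1-\varepsilon)b_j\le b_j$.

For heavy $j\ne k$, define
$$\sigma_jb_j=x_j\cdot w_k-w_j\cdot Y-s_jr_j.\tag{4.9}$$
By (4.7) and (4.8), the right side has absolute value at most $\varepsilon^2b_j$. We have $a_j^0=0$ and $v_j\le x_j(\mathbf 1-Y)+x_jw_k$. Together with (4.7) and $|O_j|\le s_j$, this gives $|x'_j|\le|x_j|+\sigma_jb_j$.

For heavy $j=k$ we have $v_k=z_k(\mathbf 1-Y)$, and (4.7) gives $|x'_k|-|x_k|\le s_k\alpha-|w_k|\le0$. We set $\sigma_k=0$, which differs from the value in (4.9) by at most $\varepsilon^2$.

A bar will denote the weighted sum over all these jumps. For each fixed depth, the weighted sum of $a^0$ lies between $(e-\theta\mathbf 1)/T$ and $e/T$. Since $a^t\le P^ta^0$, inequality (4.6) gives
$$\bar a\le\mathbf 1,\qquad \overline{a^0}\ge e-\theta\mathbf 1,\qquad \overline{a^L}\le\frac1T\sum_{L=1}^TP^Le\le\varepsilon\mathbf 1.\tag{4.10}$$
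Moreover $\bar a_j=1$ for light $j$, and $\bar Y=\sum_j\bar a_jO_j\le\mathbf 1$. The weighted sum of $w_k$ is $W=\sum_iw_i\le\mathbf 1$.

**The small step.** This step supplies the part of $O$ that the jumps have not used, and it reverses the first-order effect of the releases. Let $h=\varepsilon^2/4$, and let $I_j$ be the indicator vector of the thin elements of $j$. The step has weight $1/h$, with
$$\xi_j=h\,(I_j-W-\mathbf 1+\bar Y),\qquad y_j=h\,(1-\bar a_j)\,O_j.$$
For heavy $j$, let $\sigma_jb_j=|x'_j|-|x_j|$.

Every size changes by at most $h(2s_j+b_j)\le\varepsilon^2b_j$, so conditions 2 and 3 hold. Put $\ell=\sum_jx_j$. Since $\sum_j(1-\bar a_j)O_j\le\mathbf 1-\bar Y$,
$$\sum_jx'_j\le\ell+h(\mathbf 1-\ell)(W+\mathbf 1-\bar Y)\le\mathbf 1.$$
The coordinates of $\xi_j$ lie in $[-2h,h]$, so this is indeed a small step. The family has total weight at most $m+m/\theta+1/h\le2m/\theta$.

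**Losses.** We bound the weighted sum of $G_j$ over the whole family. In a jump,
$$\xi_j\ge w_k-(1+\eta)Y\quad(j\ne k),\qquad \xi_k\ge w_k-(1+\eta)Y-(1+\eta)I_k.$$
Adding the small step shows that the weighted sum of $\xi_j$ is at least $-(1+2\eta)\mathbf 1$.

For heavy $j$, equations (4.7), (4.9) and (4.10) show that the jumps contribute at most
$$x_j\cdot(W-\bar Y)+s_j\bar a_j-|w_j|+2\varepsilon b_j$$
to the weighted sum of $\sigma_jb_j$. The small step contributes exactly
$$|w_j|-|x_j|-x_j\cdot(W-\bar Y)+(1-\bar a_j)|O_j|.$$
The total is at most $s_j-|x_j|+2\varepsilon b_j\le4\varepsilon b_j$.

The weighted sum of $\xi_j^++\xi_j^-$ is at most $W+(1+\eta)\bar Y+I_j+2\cdot\mathbf 1\le 6\cdot\mathbf 1$. Since $s_jr_j\le z_j\cdot Y$, the weighted sum of $|\sigma_j|$ is at most $x_j\cdot(W+\bar Y)/b_j+4\le7$.

The first two terms of $G_j$ are linear in $\xi_j$, with nonnegative coefficients that sum to $2\varphi(x_j)$. Since $\varphi(x_j)\le 2M_j$, the weighted sum of $G_j$ is at least
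$$-2d(x_j)-2d(\hat x_j)-O(\varepsilon)M_j.$$
The release jumps of $j$ have total weight 1, so they add $(1-4\varepsilon)\,2d(\hat x_j)$ through (4.4). This cancels the loss caused by counting thin pairs twice. What remains is at least
$$-2d(x_j)-O(\varepsilon)M_j.\tag{4.11}$$

**Gains.** We claim that in every jump of the family with $a_j>0$,
$$|v_j|\ge(1-a_j-a_j^L-3\varepsilon)\,|O_j|.\tag{4.12}$$

Suppose that $j$ is heavy. It starts with size at least $(1-2\varepsilon)s_j$. It loses at most $z_j\cdot Y+w_j\cdot Y$, and if $j=k$ it also loses $|w_j|\le s_j(a_j^0+\theta)$. By (4.7) and (4.8),
$$|v_j|\ge(1-a_j-a_j^L-3\varepsilon)s_j.$$
As $|v_j|\ge0$ and $s_j\ge|O_j|$, this implies (4.12).

If $j$ is light, then it is the root of a fill jump and $a_j=\alpha$. The claim is trivial for $\alpha=1$. Otherwise the amount $\alpha+\theta$ would exceed the budget. Raising $\alpha$ can only raise $Y$ and thus lower $|v_j|$. Hence $|v_j|+(\alpha+\theta)|O_j|>b_j\ge|O_j|$, which proves (4.12).

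From (4.3), (4.12) and $d(O_j)\le M_j$ we get
$$2a_j\mu_j|v_j|+a_j^2\big(d(O_j)-\varepsilon M_j\big)\ \ge\ a_j\big(d(O_j)-5\varepsilon M_j\big)-a_j^LM_j.$$
By (4.10), the weighted sum of the left side is at least $\bar a_jd(O_j)-6\varepsilon M_j$.

For the small step, (3.1) gives
$$\frac{2d(x_j,y_j)}{h}\ge(1-\bar a_j)\,2|x_j|\operatorname{med}(O_j)\ge(1-\varepsilon)(1-\bar a_j)\,d(O_j).$$
Here we used $|x_j|\ge(1-\varepsilon)|O_j|$ for heavy $j$, and $\bar a_j=1$ for light $j$.

The gain terms of cluster $j$ in (4.1) and (4.4) therefore total at least $d(O_j)-O(\varepsilon)M_j$. Adding (4.11), summing over $j$ and applying (4.2) proves (4.5). ∎

**Remark 4.1.** By Proposition 3.1, the constant 2 in Theorem 4.1 is optimal for every $\rho\ge1$, unless P = NP.

## 5 Dispersion with submodular quality function

We now consider ICDQ with a partition constraint. Call an instance *extendable* if every feasible solution can be completed, by adding elements, to a feasible solution with $|S_j|=b_j$ for all $j$. This is the case, for example, when every cluster meets at least $\sum_ib_i$ parts of the partition.

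Let $T=1/\varepsilon$ as before. Put $t=2T$ for extendable instances, and $t=2Tb_{\max}$ otherwise.

---

**Algorithm 2.** Integral local search.

Start from the empty solution, and repeat the following $\lceil n\ln(1/\varepsilon)\rceil$ times.

1. Add elements until the solution is maximal.
2. Move to the best feasible solution obtainable by deleting at most $2t$ elements and then inserting at most $t$ elements.

---

**Theorem 5.1.** *Algorithm 2 is a $(2+O(\varepsilon))$-approximation for ICDQ with a partition constraint. For fixed $\varepsilon$, it runs in polynomial time on extendable instances and on instances with bounded budgets.*

*Proof.* Let $S$ be a maximal solution. We construct a weighted family of permitted moves, of total weight at most $n$, whose weighted change in $F$ is at least
$$(1-2\varepsilon)\mathrm{OPT}-2(1+\varepsilon)F(S).\tag{5.1}$$
Each iteration then closes at least a $1/n$ fraction of any remaining gap to $\frac{1-2\varepsilon}{2(1+\varepsilon)}\mathrm{OPT}$, and the theorem follows.

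Call $j$ *growing* if $|O_j|>|S_j|$. An extendable instance has no growing cluster. For each other cluster, choose an injection $\pi:O_j\to S_j$ that minimizes $\sum_od(o,\pi o)$. For distinct $o,o'\in O_j$, minimality gives
$$d(o,\pi o')+d(o',\pi o)\ge d(o,\pi o)+d(o',\pi o').$$
By the triangle inequality, the two sides sum to at least $2d(o,o')$. Hence
$$d(o,\pi o')+d(o',\pi o)\ge d(o,o').\tag{5.2}$$

**The moves.** For $o\in O$, let $c(o)$ be the element of $S$ in the same part of the partition, if there is one. Draw a link $o\to o'$ when $c(o)=\pi(o')$. Both maps are injective, so the links divide $O$ into paths and cycles. The elements of $O_j$ for a growing $j$ have no incoming link.

Close each path by a fictitious link. In a cycle with $N$ elements, cut $\lfloor N/T\rfloor$ links spaced $T$ apart, starting at a uniformly random position. Then discard the fictitious links. This leaves *pieces* of at most $2T$ elements, and each link is cut with probability at most $\varepsilon$.

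For a union $B$ of pieces, the *move* $B$ deletes $A=c(B)\cup\pi(B)$ and inserts $B_j=B\cap O_j$ into each cluster $j$. It respects the partition constraint and does not enlarge any non-growing cluster. Each piece that does not start in a growing cluster is used as a move of weight 1.

Now let $j$ be growing. Every $o\in O_j$ starts a piece. That piece deletes at most one element of $S_j$, because a path ends when it does so. Call this element $\beta(o)$ if it exists. Let $O^1$ be the domain of the injective map $\beta$, and put
$$O^0=O_j\setminus O^1,\qquad S^0=S_j\setminus\beta(O^1),\qquad n_0=|O^0|,\qquad r=n_0-|S^0|,\qquad p=r/n_0.$$
Note that $r=|O_j|-|S_j|\ge1$.

Choose a uniformly random $r$-subset of $O^0$, and choose each element of $O^1$ independently with probability $p$. The pieces of the chosen elements form a move, whose weight is its probability divided by $p$. After this move cluster $j$ has exactly $|O_j|$ elements.

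All moves are feasible and have $|B|\le t$. Each piece is used with total weight 1, so the total weight is at most $n$. In every move,
$$d\big((S_j\setminus A)\cup B_j\big)-d(S_j)\ \ge\ -2d(A\cap S_j,S_j)+\big[d(B_j)+2d(B_j,S_j\setminus A)\big].\tag{5.3}$$

An element of $S$ is deleted with total weight at most 1, unless it corresponds to a cut link, in which case the weight is at most 2. The first term of (5.3) therefore has expected weighted sum at least $-2(1+\varepsilon)d(S_j)$. We call the weighted sum of the bracket the *gain* of $j$.

**Non-growing clusters.** Take distinct $o,o'\in O_j$. With probability at least $1-2\varepsilon$, no link entering either of them is cut. In that case $\pi o\in A$ exactly when $o\in B$, and likewise for $o'$. If $\nu$ is the weight of the moves containing both, the pair contributes
$$2\nu\,d(o,o')+2(1-\nu)\big(d(o,\pi o')+d(o',\pi o)\big)\ge2d(o,o'),$$
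by (5.2). The expected gain is thus at least $(1-2\varepsilon)d(O_j)$.

**Growing clusters.** We show that the gain is at least $d(O_j)$. This is clear if $p=1$, so suppose that $S^0\ne\emptyset$, and hence $n_0\ge2$.

Two elements of $O^0$ occur together with weight $\frac{r-1}{n_0-1}=p-\frac{1-p}{n_0-1}$. Every other pair in $O_j$ occurs together with weight $p$. The gain equals
$$p\,d(O_j)-\frac{1-p}{n_0-1}d(O^0)+2d(O_j,S^0)+2(1-p)\sum_{o'\in O^1}\ \sum_{o\in O_j\setminus\{o'\}}d(o,\beta o').$$

Choose $s\in S^0$ minimizing $d(O_j,s)$, and set $\beta(o')=s$ for all $o'\in O^0$. Then $d(O_j,S^0)\ge(1-p)n_0\,d(O_j,s)$. The triangle inequality gives $d(O^0)\le2(n_0-1)d(O^0,s)$. So the gain is at least
$$p\,d(O_j)+2(1-p)\sum_{o\ne o'}d(o,\beta o'),$$
where the sum is over ordered pairs in $O_j$.

It remains to check that $2\sum_{o\ne o'}d(o,\beta o')\ge d(O_j)$. For $|O_j|\ge3$, sum $d(o,o'')\le d(o,\beta o')+d(o'',\beta o')$ over all triples of distinct elements, as in [5]. For $|O_j|=2$ we have $O_j=O^0$, and the claim is the triangle inequality through $s$.

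**Quality.** By monotonicity and submodularity, a move changes $Q$ by at least
$$[Q(S\cup B)-Q(S)]-[Q(S)-Q(S\setminus A)].$$
Fix orders on $O$ and on $S$. The first bracket is at least the sum, over $o\in B$, of the marginal value of $o$ with respect to $S$ and all earlier elements of $O$. Its weighted sum is therefore at least $Q(O)-Q(S)$.

The second bracket is at most the sum, over $u\in A$, of the marginal value of $u$ with respect to all earlier elements of $S$. Its expected weighted sum is therefore at most $(1+\varepsilon)Q(S)$.

Together these bounds give (5.1) in expectation, and hence for some choice of cuts. ∎

A single cluster with $b_1\le|C_1|$ and no partition constraint is extendable. The factor 2 is therefore optimal for extendable instances under the planted clique hypothesis [5].

## 6 Conclusion

For comparable budgets, the approximation threshold of intra-cluster dispersion is exactly 2. Overlapping clusters make this factor unavoidable even for Euclidean distances, yet general metrics cost nothing more.

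Two questions remain. The first is to remove the bound on $b_{\max}/b_{\min}$ from Theorem 4.1. For large budgets we used it to bound the number of clusters refilled in a jump, and in (4.8). The second is to add a submodular quality function when the budgets are large and clusters can run out of elements.

## References

1. Z. Abbassi, V. S. Mirrokni and M. Thakur. Diversity maximization under matroid constraints. KDD, 2013.
2. A. Abboud, V. Cohen-Addad, E. Lee and P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. arXiv:2203.01857.
3. I. Abraham, M. Babaioff, S. Dughmi and T. Roughgarden. Combinatorial auctions with restricted complements. EC, 2012.
4. B. Birnbaum and K. J. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. Algorithmica, 2009.
5. A. Borodin, A. Jain, H. C. Lee and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. arXiv:1203.6397.
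6. J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184.
7. A. Cevallos, F. Eisenbrand and R. Zenklusen. Local search for max-sum diversification. SODA, 2017. arXiv:1607.04557.
8. U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. AAAI, 2015.
9. W. Fernandez de la Vega and C. Kenyon. A randomized approximation scheme for metric MAX-CUT. J. Comput. Syst. Sci., 2001.
10. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
11. A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
12. S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. WWW, 2009.
13. R. Hassin, S. Rubinstein and A. Tamir. Approximation algorithms for maximum dispersion. Oper. Res. Lett., 1997.
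14. M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys., 1980.
15. J. Lee, M. Sviridenko and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. Math. Oper. Res., 2010.
16. S. S. Ravi, D. J. Rosenkrantz and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. Oper. Res., 1994.
17. G. Zhang and A. Gionis. Maximizing diversity over clustered data. SDM, 2020. arXiv:2001.03050.

## A Proofs

### A.1 Proof for Lemma 4.1

Assign the elements independently, giving $u$ to cluster $j$ with probability $(1-3\varepsilon)x_{ju}$. Then empty every cluster that exceeds its budget.

Fix $j$. Let $X_u$ indicate that $u$ is assigned to $j$, and let $N_{uu'}$ count the elements other than $u,u'$ assigned to $j$. Its mean is at most $(1-2\varepsilon)b_j$ and its variance is at most $b_j$. The final dispersion of $j$ is at least
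$$\sum_{u\ne u'}d(u,u')\,X_uX_{u'}\left(1-\frac{(N_{uu'}-\mathbb E N_{uu'})^2}{\varepsilon^2b_j^2}\right).$$
Indeed, if the budget is exceeded, then $N_{uu'}\ge b_j-1$ and no term is positive.

Since $b_j\ge\varepsilon^{-3}$, the expectation of this expression is at least
$$(1-3\varepsilon)^2(1-\varepsilon)\,d(x_j)\ge(1-7\varepsilon)\,d(x_j).$$
The sum of these expressions over $j$ is a polynomial of degree four. The method of conditional expectations therefore applies in polynomial time. ∎

### A.2 Proof for Lemma 4.2

Fix a cluster and omit its index. We use the following properties of $\psi$.

- The ratio $\psi(t)/t$ is nonincreasing. Thus $\psi(ct)\ge c\,\psi(t)$ and $\varphi(cx)\ge c^2\varphi(x)$ for $c\in[0,1]$.
- For $0\le c\le1$ we have $(1+c)^\varepsilon\le1+\varepsilon c$. Thus $\psi((1+c)t)\ge(1+c)\psi(t)-2\varepsilon ct$.
- The derivative of $\psi$ is $1-(1+\varepsilon)(t/\eta)^\varepsilon$ below $\eta$ and zero above $\eta$. It is at least $-\varepsilon$, and it is at least $1-\varepsilon$ on $[0,\eta_0]$.

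They give
$$\psi(v)\ge\hat x(\mathbf 1+\xi)-2\varepsilon x\xi^+,\qquad \psi(v+y)\ge\psi(v)+y|_H-\varepsilon y.\tag{A.1}$$
Also, for nonnegative vectors $A,B,E$,
$$A\ge B-E\quad\Longrightarrow\quad d(A)\ge d(B)-2d(B,E).\tag{A.2}$$
To see this, expand $d(B-\min\{B,E\})$.

*Rescaling.* For $p\in\{x,\hat x\}$ we have $d(p(\mathbf 1+\xi))=d(p)+2d(p,p\xi)+d(p\xi)$, and
$$d(p\xi)\ge d(p\xi^-)-2d(p\xi^+,p\xi^-)\ge d(\hat x\xi^-)-2\varepsilon\, d(x,x\xi^-).$$
Put $V=d(x,x(\xi^++\xi^-))$ and $\mathcal L=2d(x,x\xi)+2d(\hat x,\hat x\xi)-8\varepsilon V$. Then $|\mathcal L|\le5V$. Using (A.1) and (A.2), we get
$$\varphi(v)\ge\varphi(x)+\mathcal L+2d(\hat x\xi^-).$$

*Insertion.* Again by (A.1) and (A.2),
$$d(\psi(v+y))\ge d(\psi(v))+d(y|_H)-2\varepsilon\,d(v+y,y).$$
Adding $d(v+y)=d(v)+2d(v,y)+d(y)$ gives
$$\varphi(x')\ge\varphi(x)+\mathcal L+(1-2\varepsilon)\Gamma.$$

*The budget.* Let $f=|x|/b$ and $f'=|x'|/b$. The function $g$ is nonincreasing, and its derivative is $(2/\varepsilon)$-Lipschitz. Admissibility therefore gives
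$$g(f')\ge g(f)-\kappa\sigma-\sigma^2/\varepsilon\ge c,\qquad\text{where } c=g(f)-\kappa\sigma-\varepsilon|\sigma|.$$
We have $c\in[1-2\varepsilon,1+\varepsilon]$. Hence
$$g(f')\varphi(x')\ge c\,\varphi(x)+\mathcal L-10\varepsilon V+(1-4\varepsilon)\Gamma=g(f)\varphi(x)+G+(1-4\varepsilon)\Gamma.$$

Finally, $f^2g(f)$ is nonincreasing for $f\ge1+\varepsilon$. By the first property of $\psi$, scaling $x'$ down to size $s$ does not decrease the potential. ∎

### A.3 Proof for Lemma 4.3

The procedure makes a constant number of guesses about $O$, each from polynomially many possibilities. We run all branches and list every point encountered, abandoning a branch if its polytope is empty. We analyze the branch in which all guesses are correct. First guess which $j\in J$ have $d(O_j)=0$. The claim is trivial for them, so we leave them out of all the tests and sums below.

*Weights.* Fix $j$ and omit the index where possible. Let $t=x_j+O_j$. Guess $|O_j|$, a point $c$ attaining $\operatorname{med}(t)$, and a power of two $\bar m\in[\operatorname{med}(t),2\operatorname{med}(t)]$. Define
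$$\omega_u=\frac1{2|t|}+\frac{d(u,c)}{2\bar m},\qquad\Lambda=4|t|\bar m.$$
The definitions, the triangle inequality through $c$, and (3.1) give
$$\omega\cdot t\le1,\qquad d(u,u')\le\Lambda\,\omega_u\omega_{u'},\qquad\Lambda\le8M_j.$$

Add to $K$ the constraints $|q_j|=|O_j|$ and $\omega_j\cdot q_j\le1$, which $O$ satisfies. Use the seminorm given by $\|q\|^2=\sum_{j,u}\omega_{ju}q_{ju}^2$. Any two points of $K$ are now at squared distance at most $2|J|$. Put $\delta=\varepsilon/120$ and $\zeta=\delta^2\eta_0^2/6$.

*One round.* Start from any $q\in K$. For each $j$ define
$$R=\{u:2x_{ju}+q_{ju}>\eta_0/2\},\qquad N=U\setminus R.$$
Then $\omega\cdot R\le6/\eta_0$. The *tests* of $j$ are the linear functions
$$p\mapsto\frac{p_j\cdot R}{2|t|}\qquad\text{and}\qquad p\mapsto\frac{d(p_j|_R,u')}{\Lambda\,\omega_{u'}}\quad(u'\in U).$$
Their coefficients vanish outside $R$ and lie in $[0,\omega_u]$ for $u\in R$. Call a point $p$ *close* if every test of every $j$ differs by at most $\delta$ between $p$ and $q$. We guess whether $O$ is close, and define a polytope $K'\subseteq K$ that contains $O$.

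- If $O$ is not close, guess a violated test and the sign of the difference. Let $K'$ consist of the points of $K$ that differ from $q$ on this test by at least $\delta$ in that direction. By Cauchy–Schwarz, all of them are at squared distance at least $\delta^2\eta_0/6\ge\zeta$ from $q$.
- If $O$ is close, let $K'$ consist of the close points $p\in K$ that satisfy, for every $j$,
$$d(q_j|_R,p_j|_N)\ge A_j,\qquad\operatorname{med}(p_j|_N)\ge B_j.$$
Here $A_j$ is $d(q_j|_R,O_j|_N)\in[0,\Lambda]$ rounded down to a multiple of $\delta\Lambda$. Similarly, $B_j$ is $\operatorname{med}(O_j|_N)\in[0,\bar m]$ rounded down to a multiple of $\delta\bar m$. Both numbers are guessed.

Let $q'$ be a point of $K'$ nearest to $q$. Finding it is a convex quadratic program, which is solvable in polynomial time [14]. Since $K'$ is convex and contains $O$,
$$\|q'-O\|^2\le\|q-O\|^2-\|q'-q\|^2.$$
The next round starts from $q'$, and we run $\lfloor2|J|/\zeta\rfloor+1$ rounds. Some round must have $\|q'-q\|^2<\zeta$, and in that round $O$ is close. We show that its point $q'$ has the required property.

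*The good round.* Fix $j$, and abbreviate $q_j|_R$ to $q_R$, and similarly for the other restrictions. If $p$ is close and $y\ge0$ has $\omega\cdot y\le1$, then $|d(p_R-q_R,y)|\le\delta\Lambda$. Both $q'$ and $O$ are close, so
$$d(q'_R)\ge d(q_R)-2\delta\Lambda\ge d(O_R)-4\delta\Lambda,$$
$$d(q'_R,q'_N)\ge d(q_R,q'_N)-\delta\Lambda\ge d(q_R,O_N)-2\delta\Lambda\ge d(O_R,O_N)-3\delta\Lambda.$$

The size test and the equality $|q'_j|=|O_j|$ give $|q'_N|\ge|O_N|-4\delta|t|$. We also have $\operatorname{med}(q'_N)\ge\operatorname{med}(O_N)-\delta\bar m$. By (3.1),
$$2d(q'_N)\ge2|q'_N|\operatorname{med}(q'_N)\ge2|O_N|\operatorname{med}(O_N)-10\delta|t|\bar m\ge d(O_N)-3\delta\Lambda.$$

Let $H=\{u:2x_{ju}+q'_{ju}\le\eta_0\}$. On $N\setminus H$ we have $q'_{ju}-q_{ju}>\eta_0/2$. Hence $\omega\cdot(N\setminus H)\le4\zeta/\eta_0^2\le\delta$, and so $d(q'_H)\ge d(q'_N)-2\delta\Lambda$. Combining these bounds,
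$$d(q'_j)+d(q'_H)\ \ge\ d(q'_R)+2d(q'_R,q'_N)+2d(q'_N)-2\delta\Lambda\ \ge\ d(O_j)-15\delta\Lambda\ \ge\ d(O_j)-\varepsilon M_j.\qquad∎$$
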